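# The Size of Optimal S-DAGs and the Complexity of S-DAG-width

Claude

*Autonomous unpublished manuscript*

**Abstract.** S-DAG-width is a width measure for digraphs based on directed separations. In 2024 Hatzel and Schröder showed that an S-DAG of minimum width $k$ for an $n$-vertex digraph can be computed in time $n^{O(k)}$. We show that the smallest S-DAG of minimum width has $2^{\Theta(\sqrt n)}$ nodes in the worst case. The lower bound holds for semicomplete digraphs and remains superpolynomial if the width may exceed the optimum by $o(n/\log^2 n)$. We also prove that deciding S-DAG-width is PSPACE-complete. For every fixed $\varepsilon>0$, it remains PSPACE-hard on semicomplete digraphs with additive error $n^{1-\varepsilon}$, whereas distinguishing width at most $k$ from width above $(1+\varepsilon)k$ is in NP.

## 1 Introduction

Algorithms based on treewidth benefit from the fact that every graph has a tree decomposition of minimum width with linearly many nodes. Among the directed analogues, directed treewidth [JRST01] and Kelly-width [HK08] also have small optimal decompositions. DAG-width [BDH+12] does not. Amiri, Kreutzer and Rabinovich [AKR16] showed that DAG decompositions may need superpolynomially many nodes, even when a constant additive error in the width is allowed, and that deciding DAG-width is PSPACE-complete. Kelly decompositions are no substitute, as Lee and Park [LP26] recently found digraphs of DAG-width five and unbounded Kelly-width.

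S-DAGs [Hat23] are more permissive than DAG decompositions. They are built from directed separations, are dual to an analogue of tangles, and are related to non-monotone strategies in the cops and robber game. Hatzel and Schröder [HS24] began their algorithmic study. They compute an S-DAG of minimum width $k$ in time $n^{O(k)}$ and solve parity games by dynamic programming over its nodes. The results of [AKR16] do not limit these algorithms, since they concern a more restrictive decomposition and a different parameter. One could therefore hope that optimal S-DAGs of polynomial size always exist.

In this paper we determine how large optimal S-DAGs have to be. We write $\operatorname{sdw}(D)$ for the S-DAG-width of $D$. In Section 3 we construct the following examples.

**Theorem 1.1.** *There is a constant $c$ such that, for all integers $m\ge1$ and $s\ge0$, there is a semicomplete digraph $D$ on at most $c(s+1)m^2$ vertices for which every S-DAG of width at most $\operatorname{sdw}(D)+s$ has at least $2^m$ nodes.*

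These digraphs have width $k$ between $n/2$ and $n$. Hence, unconditionally, no algorithm outputs an optimal S-DAG in time $2^{o(\sqrt k)}n^{O(1)}$. In Section 4 we show that the square root is correct in terms of $n$.

**Theorem 1.2.** *Every $n$-vertex digraph has an S-DAG of minimum width with $O(n^2\,16^{\sqrt n})$ nodes. Thus, among digraphs on at most $n$ vertices, the smallest S-DAG of minimum width has $2^{\Theta(\sqrt n)}$ nodes in the worst case.*

We do not prove a matching upper bound in terms of $k$ when $k$ is much smaller than $n$.

Large decompositions alone do not make the width hard to determine. In Section 5 we use the same construction to settle that question as well.

**Theorem 1.3.** *Given $D$ and $k$, deciding whether $\operatorname{sdw}(D)\le k$ is PSPACE-complete. For every fixed $\varepsilon\in(0,1)$, it is PSPACE-hard to distinguish $\operatorname{sdw}(D)\le k$ from $\operatorname{sdw}(D)\ge k+n^{1-\varepsilon}$, even for semicomplete $D$.*

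In contrast, DAG-width is determined by directed pathwidth on semicomplete digraphs [GKRW21], so deciding it there is in NP. Our last result shows that, unless NP = PSPACE, the gap in Theorem 1.3 cannot be widened to any constant factor.

**Theorem 1.4.** *For every fixed rational $\varepsilon>0$, there is a language in NP that contains every pair $(D,k)$ with $\operatorname{sdw}(D)\le k$ and no pair with $\operatorname{sdw}(D)>(1+\varepsilon)k$.*

The certificates in Theorem 1.4 are a relaxation of S-DAGs. We leave open whether they can be replaced by S-DAGs of polynomial size.

The idea of recording choices in successive levels, and of letting levels stand for quantifiers, comes from [AKR16]. We force the choices by a different mechanism, which uses a weighted complete graph with a light matching. Our encoding of this graph by two cliques is in the spirit of the hardness proofs for treewidth and branchwidth [ACP87, KKM05]. The uncrossing arguments in Section 2.4 and Lemma 5.1 are standard in tangle theory [RS91], and the proof of Theorem 1.4 uses the heavy path idea of [ST83].

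## 2 Preliminaries

### 2.1 Digraphs

Throughout, $D=(V,E)$ is a finite digraph with $n\ge1$ vertices and no loops or parallel edges. It is *semicomplete* if any two vertices are joined in at least one direction. For $X\subseteq V$, let $N[X]$ consist of $X$ and all out-neighbours of its vertices, and put
$$\partial(X)=|N[X]|-|X|.$$
As $N[X\cup Y]=N[X]\cup N[Y]$ and $N[X\cap Y]\subseteq N[X]\cap N[Y]$, the function $\partial$ is *submodular*:
$$\partial(X\cap Y)+\partial(X\cup Y)\le\partial(X)+\partial(Y).$$
We abbreviate $X\cup\{u\}$ and $X\setminus\{u\}$ to $X+u$ and $X-u$. Logarithms are binary.

### 2.2 Directed separations and S-DAGs

We recall the definitions of [Hat23, HS24]. A *separation* $(A\to B)$ consists of sets with $A\cup B=V$ and no edge from $B\setminus A$ to $A\setminus B$. We write $(A\to B)\le(A'\to B')$ if $A\subseteq A'$ and $B\supseteq B'$.

An *S-DAG* is a pair $(T,\sigma)$, where $T$ is a non-empty DAG of maximum out-degree at most two and $\sigma$ assigns a separation to each edge of $T$. Consecutive edges must satisfy $\sigma(t_1,t_2)\le\sigma(t_2,t_3)$.

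The *top separation* $(A_t\to B_t)$ of a node $t$ is $(\emptyset\to V)$ if $t$ is a source. Otherwise, $A_t$ is the union of the first sides, and $B_t$ the intersection of the second sides, of the separations on the edges entering $t$. The *bag* of $t$ is
$$B_t\cap\bigcap_{t'\text{ a child of }t}A_{t'},$$
which is $B_t$ if $t$ is a sink. The *width* is the largest size of a bag, and $\operatorname{sdw}(D)$ is the minimum width of an S-DAG for $D$.

### 2.3 Derivations

It is convenient to read an S-DAG from its sinks upwards. A *step* is a triple $(X_1,X_2;X)$ with $X_1,X_2\subseteq X\subseteq V$. It has *premises* $X_1,X_2$, *conclusion* $X$, and *cost*
$$\partial(X)+|X\setminus(X_1\cup X_2)|. \tag{1}$$
Equivalently, its cost is $|N[X]|-|X_1\cup X_2|$. A *$k$-step* is a step of cost at most $k$. A *$k$-derivation* is a sequence of $k$-steps in which every premise is empty or the conclusion of an earlier step. It is a derivation *of* each of its conclusions. These sets and the empty set are *$k$-derivable*.

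We use two facts without further mention. Every $k$-derivable set $X$ has $\partial(X)\le k$. If $X\ne\emptyset$, then the premises of the first step with conclusion $X$ are $k$-derivable proper subsets of $X$.

**Lemma 2.1.** *There is an S-DAG for $D$ of width at most $k$ with at most $\ell$ nodes if and only if $V$ has a $k$-derivation with at most $\ell$ steps.*

*Proof.* Given an S-DAG, put $X_t=V\setminus A_t$. Then $N[X_t]\subseteq B_t$, and $X_t=V$ for every source $t$. The condition on consecutive edges gives $X_{t'}\subseteq X_t$ for every child $t'$ of $t$. The bag of $t$ therefore contains $N[X_t]\setminus\bigcup_{t'}X_{t'}$. Listing the nodes with children before parents gives the derivation, where a missing child contributes the premise $\emptyset$.

Conversely, take one node for each non-empty conclusion $X$. Its children are the non-empty premises of the first step with conclusion $X$. Keep only the nodes reachable from $V$, and label every edge entering $X$ by $(V\setminus X\to N[X])$. This is an S-DAG in which the top separation of each node $X$ is $(V\setminus X\to N[X])$. The bag of $X$ is thus $N[X]\setminus(X_1\cup X_2)$, whose size is the cost of the step. ∎

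### 2.4 Closed sets

A set $Z\subseteq A$ is *closed in $A$* if $\partial(Z)\le\partial(X)$ whenever $Z\subseteq X\subseteq A$.

For $Y\subseteq A$, consider the sets between $Y$ and $A$ that minimise $\partial$. By submodularity, the intersection of two of them is again such a set. We denote the smallest one by $\operatorname{cl}_A(Y)$. It is closed in $A$, and it equals $Y$ if $Y$ is closed in $A$. By definition, $\partial(\operatorname{cl}_A(Y))$ is non-decreasing in $Y$ and at most $\partial(A)$.

**Lemma 2.2.** *Let $Z$ be closed in $A$ and let $X\subseteq A$.*

1. *We have $\partial(X\cap Z)\le\partial(X)$.*
2. *The set $X\cap Z$ is closed in $X$.*
3. *If $Y\subseteq Z$, then $\operatorname{cl}_A(Y)\subseteq Z$. In particular, $\operatorname{cl}_A$ preserves inclusion.*
4. *If $(X_1,X_2;X)$ is a $k$-step, then so is $(X_1\cap Z,X_2\cap Z;X\cap Z)$. In particular, if $A$ is $k$-derivable, then so is $Z$.*

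*Proof.* Part 1 follows from submodularity and $\partial(X\cup Z)\ge\partial(Z)$. For part 2, if $X\cap Z\subseteq X'\subseteq X$, then $\partial(X\cap Z)=\partial(X'\cap Z)\le\partial(X')$. For part 3, the set $\operatorname{cl}_A(Y)\cap Z$ contains $Y$ and is also a minimiser by part 1, so it equals $\operatorname{cl}_A(Y)$. For part 4, intersecting with $Z$ increases neither term of (1). To derive $Z$, apply this to those steps of a derivation of $A$ whose conclusions lie in $A$. ∎

**Lemma 2.3.** *If $Y\subseteq Z\subseteq A$ and $Y\subseteq X\subseteq V$, then*
$$\partial(X\cup Z)\le\partial(X)+\partial(Z)-\partial(\operatorname{cl}_A(Y)).$$
*In particular, $\partial(X\cup\operatorname{cl}_A(Y))\le\partial(X)$.*

*Proof.* The set $X\cap Z$ lies between $Y$ and $A$, so $\partial(X\cap Z)\ge\partial(\operatorname{cl}_A(Y))$. Now apply submodularity. ∎

## 3 How to force a large S-DAG

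In this section we first translate weighted undirected graphs into semicomplete digraphs. We then build weighted graphs in which only a prescribed family of steps is affordable.

Let $H$ be a loopless multigraph on a non-empty set $W$ of *items*, with positive integer weights $w(u)$ and $q$ edges in total. For $X\subseteq W$, let $w(X)$ be its total weight and $E(X)$ the set of edges with both ends in $X$. Put $\delta(X)=w(X)-|E(X)|$.

A *step in $H$* is a triple $(X_1,X_2;X)$ with $X_1,X_2\subseteq X\subseteq W$. It *misses* the edges of $E(X)$ that lie in neither $E(X_1)$ nor $E(X_2)$. Its cost is
$$w(X)-|E(X_1)\cup E(X_2)|=\delta(X)+\text{the number of missed edges}. \tag{2}$$
Derivations in $H$ are defined as in Section 2.3, using this cost.

For an integer $\lambda\ge1$, we define a digraph $D_\lambda(H)$ on a vertex set $P\cup Q$. The set $P$ contains $\lambda w(u)$ copies of each item $u$, and $Q$ contains $\lambda$ copies of each edge of $H$. The digraph has the following edges:

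- Every vertex of $P$ has an edge to every other vertex of $P\cup Q$.
- Every vertex of $Q$ has an edge to every other vertex of $Q$.
- Every copy of an edge $uv$ has an edge to every copy of $u$ and of $v$.

This digraph is semicomplete and has $\lambda(w(W)+q)$ vertices.

**Lemma 3.1.** *Let $\kappa\ge0$ be an integer, $D=D_\lambda(H)$ and $k=\lambda(q+\kappa)$.*

1. *If $W$ is $\kappa$-derivable in $H$, then $\operatorname{sdw}(D)\le k$.*
2. *If $D$ has an S-DAG of width less than $k+\lambda$ with $\ell$ nodes, then $W$ has a $\kappa$-derivation in $H$ with at most $\ell$ steps.*

*Proof.* For $X\subseteq W$, let $Q(X)$ be the set of copies of edges in $E(X)$. Then $|N[Q(X)]|\le\lambda(q+w(X))$. Replacing every set $X$ by $Q(X)$ therefore turns a $\kappa$-derivation of $W$ into a $k$-derivation of $Q$. The further step $(Q,Q;P\cup Q)$ costs $\lambda w(W)=\lambda(q+\delta(W))\le k$. This proves part 1.

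For part 2, take the derivation given by Lemma 2.1 and delete all steps with empty conclusion. For $U\subseteq P\cup Q$, the set $N[U]$ contains all or none of the copies of each item. Let $X(U)$ be the set of items whose copies it contains. The map $U\mapsto X(U)$ preserves inclusion, and
$$|N[U]|=\lambda\bigl(q+w(X(U))\bigr)\qquad\text{for }U\ne\emptyset.$$

Cut the derivation after the first conclusion $U$ with $X(U)=W$. Every premise $U_i$ of a remaining step $(U_1,U_2;U)$ has $X(U_i)\ne W$. So $U_i$ avoids $P$, and hence $U_i\subseteq Q(X(U_i))$. If the step $(X(U_1),X(U_2);X(U))$ has cost $\kappa'$ in $H$, we obtain
$$\lambda(q+\kappa')\le|N[U]|-|U_1\cup U_2|<\lambda(q+\kappa+1).$$
Thus $\kappa'\le\kappa$, and these steps form the required derivation. ∎

We now give the construction. Its parameter $\theta$ will be $0$ for Theorem 1.1 and $1$ for Theorem 1.3.

**Definition 3.2.** Let $m\ge1$ and $\theta\in\{0,1\}$. For $1\le i\le m$, *level $i$* consists of the items $(i,x,y)$ with $x\in\{0,\theta\}$ and $y\in\{0,1\}$. Let $\mathcal F$ be a family of sets of level items, called *targets*.

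The item set $W$ of $H(m,\theta,\mathcal F)$ consists of all level items, two *exits* $p_F,p'_F$ for every $F\in\mathcal F$, and one further item $z$. The sets $\{(i,x,0),(i,x,1)\}$ and $\{p_F,p'_F\}$ are called *couples*. Every item other than $z$ lies in exactly one couple. Put
$$\nu=|W|,\qquad \tau_j=\theta(m-j),\qquad \beta=\tau_0+1,\qquad \gamma=\beta\nu.$$
The number of edges between distinct items $u,v$ is
$$\mu(u,v)=\begin{cases}\tau_{i-1}&\text{if they form a couple in level }i,\\ 0&\text{if they form a couple of exits},\\ 2\beta+\gamma&\text{if one is an exit of a target $F$ and the other lies in }F,\\ \beta&\text{otherwise.}\end{cases}$$
Write $d_X(u)=\sum_{v\in X-u}\mu(u,v)$. The weights are
$$w(u)=\begin{cases}d_W(u)-(i-1)\beta-\theta&\text{if $u$ is in level }i,\\ (\nu-2-m)\beta+\gamma&\text{if $u$ is an exit},\\ q&\text{if }u=z.\end{cases}$$
Finally, the *budget* is $\kappa=\delta(W)+\tau_0=w(W-z)+\tau_0$.

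All weights are positive. For a level item this follows from $d_W(u)\ge(\nu-2)\beta\ge(2m-1)\beta$ and $\beta>\theta$.

The *slack* of $X\subseteq W$ is $\operatorname{sl}(X)=\kappa-\delta(X)$. By (2), a step with conclusion $X$ is a $\kappa$-step exactly if it misses at most $\operatorname{sl}(X)$ edges. In particular, $\kappa$-derivable sets have non-negative slack.

A *position of depth $j$*, where $0\le j\le m$, is a set $R$ consisting of one item from each of the levels $1,\dots,j$. We put $W_R=W\setminus R$. The weights are chosen so that items can be removed only level by level, and an exit only after its target.

**Lemma 3.3.** *Let $R$ be a position of depth $j$. Then $\operatorname{sl}(W_R)=\tau_j$. Moreover:*

1. *If $u$ lies in a level $i>j+1$, then $\operatorname{sl}(W_R-u)<0$.*
2. *If $u$ is an exit of a target $F\not\subseteq R$, then $\operatorname{sl}(W_R-u)<0$.*
3. *If $j=m$ and $u$ is an exit of a target $F\subseteq R$, then $\operatorname{sl}(W_R-u)=\gamma$.*

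*Proof.* For $u\in X$ we have $\operatorname{sl}(X-u)=\operatorname{sl}(X)+w(u)-d_X(u)$. If $u$ lies in a level $i>j$, then $d_{W_R}(u)=d_W(u)-j\beta$, and so
$$\operatorname{sl}(W_R-u)=\operatorname{sl}(W_R)-\theta-(i-1-j)\beta.$$
Since $\operatorname{sl}(W)=\tau_0$, the case $i=j+1$ gives $\operatorname{sl}(W_R)=\tau_j$ by induction on $j$. The case $i>j+1$ gives part 1, because $\beta>\tau_j$.

If $u$ is an exit of $F$, then $d_{W_R}(u)=(\nu-2-j)\beta+(\beta+\gamma)|F\setminus R|$. Hence
$$\operatorname{sl}(W_R-u)=\tau_j+\gamma-(m-j)\beta-(\beta+\gamma)|F\setminus R|,$$
which gives parts 2 and 3. ∎

**Lemma 3.4.** *Let $R$ be a position of depth $j$.*

1. *If $j<m$ and $\{u,u'\}$ is a couple in level $j+1$, then $(W_{R+u},W_{R+u'};W_R)$ is a $\kappa$-step.*
2. *If $j=m$ and $R$ contains a target, then $W_R$ is $\kappa$-derivable.*

*Proof.* The step in part 1 misses exactly $\mu(u,u')=\tau_j=\operatorname{sl}(W_R)$ edges.

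For part 2, let $F\subseteq R$ be a target, and let $X$ be $W_R-p_F$ or $W_R-p'_F$. The step $(\emptyset,\emptyset;X-z)$ costs $w(X-z)\le w(W-z)\le\kappa$. The step $(X-z,X-z;X)$ misses $d_X(z)\le\beta\nu=\operatorname{sl}(X)$ edges. So both choices of $X$ are $\kappa$-derivable. Finally, $(W_R-p_F,W_R-p'_F;W_R)$ misses no edge. ∎

The next lemma shows that, until a target has been removed, there is no other way to proceed.

**Lemma 3.5.** *Let $R$ be a position of depth $j$ containing no target. Let $(X_1,X_2;W_R)$ be a $\kappa$-step whose premises are $\kappa$-derivable proper subsets of $W_R$. Then $j<m$, and there is a couple $\{u,u'\}$ in level $j+1$ with $X_1=W_{R+u}$ and $X_2=W_{R+u'}$.*

*Proof.* The step misses at most $\tau_j<\beta$ edges. Take any $u\in W_R\setminus X_1$ and $u'\in W_R\setminus X_2$.

If $u=u'$, then all $d_{W_R}(u)$ edges at $u$ are missed. This is impossible: the item $z$ is joined by $\beta$ edges to every other item of $W_R$, so $d_{W_R}(u)\ge\beta$. Thus $u\ne u'$, and all edges between them are missed. It follows that $\mu(u,u')\le\tau_j$, so $\{u,u'\}$ is a couple. As $u$ and $u'$ were arbitrary and couples are disjoint, we get $X_1=W_R-u$ and $X_2=W_R-u'$.

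Since $\operatorname{sl}(X_1)\ge0$, Lemma 3.3 shows that $u$ is neither an exit nor in a level greater than $j+1$. Suppose that the couple lies in a level $i\le j$. If $\theta=0$, then this level has only one item in $W_R$. If $\theta=1$, then $\mu(u,u')=\tau_{i-1}>\tau_j$. Both cases are contradictory, so the couple lies in level $j+1$. ∎

**Theorem 1.1.** *There is a constant $c$ such that, for all integers $m\ge1$ and $s\ge0$, there is a semicomplete digraph $D$ on at most $c(s+1)m^2$ vertices for which every S-DAG of width at most $\operatorname{sdw}(D)+s$ has at least $2^m$ nodes.*

*Proof.* Let $H=H(m,0,\mathcal F)$, where the targets are the two one-element subsets of level $m$. Put $\lambda=s+1$, $D=D_\lambda(H)$ and $k=\lambda(q+\kappa)$.

Here $\beta=1$ and $\gamma=\nu=2m+5$. Four pairs of items are joined by $\gamma+2$ edges, and all other pairs by at most one. So every item other than $z$ has weight $O(m)$, and $w(z)=q=O(m^2)$. Thus $D$ has $O(\lambda m^2)$ vertices.

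Every position of depth $m$ contains a target. By Lemma 3.4, the set $W$ is $\kappa$-derivable, so $\operatorname{sdw}(D)\le k$.

Consider an S-DAG of width at most $\operatorname{sdw}(D)+s<k+\lambda$ with $\ell$ nodes. By Lemma 3.1, it yields a $\kappa$-derivation of $W$ with at most $\ell$ steps. Suppose that $W_R$ is a conclusion in this derivation, for a position $R$ of depth $j<m$. As $R$ contains no target, Lemma 3.5 applies to the first step with conclusion $W_R$. Hence $W_{R+u}$ is a conclusion for both items $u$ of level $j+1$. Starting from $R=\emptyset$, we find that all $2^m$ sets $W_R$ with $R$ of depth $m$ are conclusions. Therefore $\ell\ge2^m$. ∎

In this example $\delta(W)=\kappa$, so $W$ is not $(\kappa-1)$-derivable. Lemma 3.1 thus gives $\operatorname{sdw}(D)=k=\lambda w(W)$, which lies between $n/2$ and $n$.

## 4 How to obtain a small S-DAG

In this section we fix a digraph $D$ and put $k=\operatorname{sdw}(D)$. Derivable always means $k$-derivable. A set is *obtained from* some given sets by a sequence of steps if the given sets are allowed as additional premises.

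The proof distinguishes two kinds of steps. If both premises are smaller than the conclusion by more than $\sqrt n$ vertices, we can afford to derive them separately. Otherwise, one premise $L$ contains almost all of the conclusion. Our first lemma shows that the remaining work then depends only on the few vertices outside $L$, provided that closed subsets of $L$ are available.

**Lemma 4.1.** *Let $L\subseteq V$, and write $X^+=X\cup\operatorname{cl}_L(X\cap L)$. If $X$ is derivable and $|X\setminus L|\le j$, then $X^+$ can be obtained from at most $2^{j+1}-1$ sets closed in $L$ by at most $2^{j+1}-2$ steps of cost at most $k$.*

*Proof.* We use induction on $j$. If $X\subseteq L$, then $X^+$ is itself closed in $L$.

Otherwise, choose an inclusion-minimal derivable set $U$ with $X\setminus L\subseteq U\subseteq X$. Take a $k$-step $(U_1,U_2;U)$ whose premises are derivable proper subsets of $U$. By minimality, neither premise contains $X\setminus L$, so $|U_i\setminus L|\le j-1$. We obtain $U_1^+$ and $U_2^+$ by induction.

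Put $U'=U\cup U_1^+\cup U_2^+$. Two applications of Lemma 2.3 give $\partial(U')\le\partial(U)$. Also,
$$U'\setminus(U_1^+\cup U_2^+)\subseteq U\setminus(U_1\cup U_2).$$
So $(U_1^+,U_2^+;U')$ is a $k$-step.

Let $Z=\operatorname{cl}_L(X\cap L)$. Since $\operatorname{cl}_L$ preserves inclusion, we have $U'\subseteq X^+$. Since $X\setminus L\subseteq U'$, it follows that $X^+=U'\cup Z$. The step $(U',Z;X^+)$ therefore costs $\partial(X^+)\le\partial(X)\le k$, again by Lemma 2.3.

Besides the two uses of induction, we needed two steps and one closed set. This gives the claimed bounds. ∎

Deriving these closed sets by a fresh recursion would be too expensive. Instead, we prepare one small family of sets from which any of them can be obtained quickly.

For every non-empty derivable set $A$, fix a $k$-step $(A_1,A_2;A)$ whose premises are derivable proper subsets of $A$, with $|A_1|\ge|A_2|$. Let $t=\lfloor\sqrt n\rfloor$. We call $A$ *thin* if $|A\setminus A_1|\le t$, and *thick* otherwise.

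The *skeleton* $\mathcal M$ is the smallest family that contains $V$, contains $A_1$ for each of its thin members $A$, and contains both $A_1$ and $A_2$ for each of its thick members $A$. The *anchors* of a thin set $A\in\mathcal M$ are the sets $\operatorname{cl}_A(Y)$ with $Y\subseteq A\setminus A_1$. There are at most $2^t$ of them.

**Observation 4.2.** *We have $|\mathcal M|\le(n+1)2^{\sqrt n}$.*

*Proof.* Unfold the definition of $\mathcal M$ into a tree with root $V$. Only thick sets have two children, and both children of a thick set are smaller than it by more than $\sqrt n$ vertices. So every path from the root has at most $n+1$ nodes and branches at most $\sqrt n$ times. ∎

**Lemma 4.3.** *Let $L\in\mathcal M$ and let $Z$ be closed in $L$. Then $Z$ can be obtained, by at most $|\mathcal M|$ steps of cost at most $k$, from the anchors of the thin members of $\mathcal M$ contained in $L$.*

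*Proof.* We obtain $Z\cap A$ in one step for every non-empty $A\in\mathcal M$ with $A\subseteq L$, in order of increasing size of $A$.

If $A$ is thick, we use $(Z\cap A_1,Z\cap A_2;Z\cap A)$, which is a $k$-step by Lemma 2.2(4).

If $A$ is thin, consider its anchor $C=\operatorname{cl}_A((Z\cap A)\setminus A_1)$. The set $Z\cap A$ is closed in $A$ by Lemma 2.2(2), so $C\subseteq Z\cap A$ by Lemma 2.2(3). Hence $Z\cap A=(Z\cap A_1)\cup C$, and the step $(Z\cap A_1,C;Z\cap A)$ costs $\partial(Z\cap A)\le\partial(A)\le k$. ∎

**Theorem 1.2.** *Every $n$-vertex digraph has an S-DAG of minimum width with $O(n^2\,16^{\sqrt n})$ nodes. Thus, among digraphs on at most $n$ vertices, the smallest S-DAG of minimum width has $2^{\Theta(\sqrt n)}$ nodes in the worst case.*

*Proof.* We derive the anchors of all thin sets $A\in\mathcal M$, in order of increasing size of $A$.

Let $C$ be an anchor of $A$, and put $L=A_1$. As $C$ is closed in $A$, Lemma 2.2 shows that $C$ is derivable and that $C\cap L$ is closed in $L$. So $C^+=C$ in the notation of Lemma 4.1. Since $|C\setminus L|\le t$, that lemma obtains $C$ in fewer than $2^{t+1}$ steps from fewer than $2^{t+1}$ sets closed in $L$. By Lemma 4.3, each of these sets takes at most $|\mathcal M|$ further steps. The anchors needed for those steps belong to sets smaller than $A$ and have already been derived.

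Finally, we apply Lemma 4.3 with $Z=L=V$. The resulting $k$-derivation of $V$ has at most
$$|\mathcal M|\cdot2^t\cdot2^{t+1}(1+|\mathcal M|)+|\mathcal M|=O(n^2\,16^{\sqrt n})$$
steps. Lemma 2.1 gives the upper bound. The lower bound is Theorem 1.1 with $s=0$ and $m=\lfloor\sqrt{n/c}\rfloor$. ∎

Theorem 1.1 rules out polynomial size for every additive error $s=o(n/\log^2n)$. This is within a logarithmic factor of best possible, since an error of $n/\log n$ always permits polynomial size.

**Observation 4.4.** *For every integer $s\ge0$, there is an S-DAG for $D$ of width at most $k+s$ with at most $2^{n/(s+1)+2}$ nodes.*

*Proof.* To obtain a derivable set $X$, choose an inclusion-minimal derivable $U\subseteq X$ with $|X\setminus U|\le s$. The step $(U,U;X)$ costs at most $k+s$. If $U\ne\emptyset$, obtain $U_1$ and $U_2$ recursively and use the step $(U_1,U_2;U)$. By minimality, both premises have at least $s+1$ fewer vertices than $X$. Starting from $V$, there are thus fewer than $2^{n/(s+1)+1}$ calls, each using at most two steps. ∎

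## 5 Deciding S-DAG-width

We return to Definition 3.2, now with $\theta=1$. Each level has two couples. A derivation may choose which couple to split, but must then derive both resulting sets. A level therefore acts as an existential quantifier followed by a universal one.

**Theorem 1.3.** *Given $D$ and $k$, deciding whether $\operatorname{sdw}(D)\le k$ is PSPACE-complete. For every fixed $\varepsilon\in(0,1)$, it is PSPACE-hard to distinguish $\operatorname{sdw}(D)\le k$ from $\operatorname{sdw}(D)\ge k+n^{1-\varepsilon}$, even for semicomplete $D$.*

*Proof.* A non-empty set is $k$-derivable exactly if it is the conclusion of a $k$-step whose premises are $k$-derivable proper subsets. This recursion has depth at most $n$ and can be evaluated in polynomial space.

For hardness, we use that deciding the truth of a quantified Boolean formula in 3-CNF is PSPACE-complete [SM73]. By negating and inserting unused variables, the same holds for formulas
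$$\Psi=\exists x_1\forall y_1\cdots\exists x_m\forall y_m\;\varphi,$$
where $\varphi$ is a disjunction of terms with at most three literals each.

Let the item $(i,x,y)$ stand for the assignment $x_i=x$, $y_i=y$. Let $\mathcal F$ consist of all sets of at most three items from distinct levels whose assignments make every literal of some term true. Put $H=H(m,1,\mathcal F)$. Since $|\mathcal F|=O(m^3)$, the number $n_0=w(W)+q$ is polynomial in $m$.

For a position $R$ of depth $j$, let $\Psi_R$ arise from $\Psi$ by deleting the first $2j$ quantifiers and substituting the values given by $R$. If $R$ contains a target, then $\Psi_R$ is true. For $j=m$ the converse also holds. We show by downward induction on $j$ that
$$W_R\text{ is $\kappa$-derivable}\iff\Psi_R\text{ is true}.$$

Suppose that $\Psi_R$ is true. If $j=m$, apply Lemma 3.4(2). Otherwise, level $j+1$ has a couple $\{u,u'\}$ for which $\Psi_{R+u}$ and $\Psi_{R+u'}$ are true. Induction and Lemma 3.4(1) show that $W_R$ is $\kappa$-derivable.

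Conversely, suppose that $W_R$ is $\kappa$-derivable. We may assume that $R$ contains no target. By Lemma 3.5, we have $j<m$, and level $j+1$ has a couple $\{u,u'\}$ for which $W_{R+u}$ and $W_{R+u'}$ are $\kappa$-derivable. These two items assign the same value to $x_{j+1}$ and opposite values to $y_{j+1}$. So $\Psi_R$ is true by induction.

Now put $\lambda=n_0^{\lceil1/\varepsilon\rceil}$, $D=D_\lambda(H)$ and $k=\lambda(q+\kappa)$. These can be constructed in polynomial time. By Lemma 3.1, we have $\operatorname{sdw}(D)\le k$ if $\Psi$ is true, and $\operatorname{sdw}(D)\ge k+\lambda$ otherwise. As $n=\lambda n_0$ and $n^\varepsilon\ge n_0$, we have $\lambda\ge n^{1-\varepsilon}$. ∎

To certify approximate width, we drop the requirement that premises be subsets of the conclusion. A *relaxed step* is any triple $(X_1,X_2;X)$ of subsets of $V$, with cost given by (1). A *relaxed $k$-derivation* is defined like a $k$-derivation, using relaxed steps.

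**Lemma 5.1.** *If $V$ has a relaxed $k$-derivation, then $\operatorname{sdw}(D)\le k$.*

*Proof.* We show by induction that every conclusion is contained in a $k$-derivable set. Consider a relaxed step $(X_1,X_2;X)$ of cost at most $k$, where $X_i\subseteq L_i$ and $L_i$ is $k$-derivable.

The sets $Z_i=\operatorname{cl}_{L_i}(X\cap L_i)$ are $k$-derivable by Lemma 2.2(4). For $X'=X\cup Z_1\cup Z_2$, Lemma 2.3 gives $\partial(X')\le\partial(X)$. Moreover, $X'\setminus(Z_1\cup Z_2)\subseteq X\setminus(X_1\cup X_2)$. So $(Z_1,Z_2;X')$ is a $k$-step, and $X'\supseteq X$ is $k$-derivable. ∎

With some additional width, a set can be obtained quickly once it is covered by a few known sets.

**Lemma 5.2.** *Let $s\ge0$ be an integer, and let $X,L_1,\dots,L_d$ be $k$-derivable with $X\subseteq L_1\cup\dots\cup L_d$. Then $X$ can be obtained from $L_1,\dots,L_d$ by at most $(d+2)\,2^{dk/(s+1)+1}$ relaxed steps of cost at most $k+s$.*

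*Proof.* Put $h_i(Y)=\partial(\operatorname{cl}_{L_i}(Y\cap L_i))$ and $\Phi(Y)=\sum_ih_i(Y)$. Each $h_i$ is non-decreasing and takes integer values between $0$ and $k$.

Choose an inclusion-minimal $k$-derivable set $U\subseteq X$ with $\Phi(U)\ge\Phi(X)-s$. Define
$$Y_0=U,\qquad Y_i=Y_{i-1}\cup\operatorname{cl}_{L_i}(X\cap L_i).$$
Lemma 2.3, applied with $Y=U\cap L_i$ and $A=L_i$, gives
$$\partial(Y_i)\le\partial(Y_{i-1})+h_i(X)-h_i(U).$$
The differences $h_i(X)-h_i(U)$ are non-negative and sum to at most $s$. Hence every relaxed step $(Y_{i-1},L_i;Y_i)$ costs $\partial(Y_i)\le k+s$. Since $X\subseteq Y_d$, the relaxed step $(Y_d,Y_d;X)$ costs at most $k$.

It remains to obtain $U$ if it is non-empty. Take a $k$-step $(U_1,U_2;U)$ whose premises are $k$-derivable proper subsets of $U$, and obtain both premises recursively. By minimality, $\Phi(U_i)\le\Phi(X)-(s+1)$. As $0\le\Phi\le dk$, there are fewer than $2^{dk/(s+1)+1}$ calls in total, each using at most $d+2$ steps. ∎

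**Theorem 1.4.** *For every fixed rational $\varepsilon>0$, there is a language in NP that contains every pair $(D,k)$ with $\operatorname{sdw}(D)\le k$ and no pair with $\operatorname{sdw}(D)>(1+\varepsilon)k$.*

*Proof.* Suppose that $\operatorname{sdw}(D)\le k$, and put $s=\lfloor\varepsilon k\rfloor$. We construct a relaxed $(k+s)$-derivation of $V$ by a recursive procedure. A call $(X,\mathcal L)$ receives a $k$-derivable set $X$ and a list $\mathcal L$ of $k$-derivable sets that have already been obtained. The first call has $X=V$ and the empty list.

Let $O=X\setminus\bigcup\mathcal L$ be the *uncovered set* of the call. If $O=\emptyset$, obtain $X$ by Lemma 5.2. Otherwise, take a $k$-step $(X_1,X_2;X)$ whose premises are $k$-derivable proper subsets of $X$, numbered so that $|X_1\cap O|\ge|X_2\cap O|$. Call $(X_1,\mathcal L)$, then call $(X_2,\mathcal L+X_1)$, and then apply the step.

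The uncovered sets of these two calls are $X_1\cap O$ and $(X_2\cap O)\setminus X_1$. They are disjoint subsets of $O$, and the second has size at most $|O|/2$. So every list has at most $\log(2n)$ entries. Moreover, the calls that leave a fixed vertex uncovered form a chain along which $X$ strictly decreases. There are thus at most $n^2$ calls with $O\ne\emptyset$, and at most $n^2+1$ other calls.

Since $k/(s+1)\le1/\varepsilon$, Lemma 5.2 bounds the total number of steps by
$$O\bigl(n^2\log(2n)\,(2n)^{1/\varepsilon}\bigr).$$
Fix a polynomial $p_\varepsilon(n)$ exceeding this bound. Consider the language of all pairs $(D,k)$ for which $V$ has a relaxed $(k+\lfloor\varepsilon k\rfloor)$-derivation with at most $p_\varepsilon(n)$ steps. It is in NP, and we have shown that it contains every pair with $\operatorname{sdw}(D)\le k$. By Lemma 5.1, all its members satisfy $\operatorname{sdw}(D)\le(1+\varepsilon)k$. ∎
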